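# AN EXACT COUNT OF THE COMPLICATING VARIABLES NEEDED TO REDUCE A SEMIDEFINITE CONSTRAINT TO SMALLER BLOCKS

Claude

*Autonomous unpublished manuscript*

The transformation of Manousiouthakis and Sourlas collects all nonconvexity of a rational program in one constraint $t\le y_1^2+\dots+y_r^2$, whose variables $y_i$ are the complicating variables of a Benders decomposition. We ask how large $r$ must be when the feasible set is already convex, namely the set of $n\times n$ positive semidefinite matrices of unit trace. If the other constraints may be linear matrix inequalities of order $k$, where $2\le k\le n$, the answer is exactly $(n-k)(n-k+1)/2$. For second-order cone constraints it is $(n-1)(n-2)/2$. The theorems of Fawzi and Averkov correspond to $r\ge1$. Our lower bound allows any finite number of auxiliary variables and any semialgebraic dependence on $y$. It remains valid if positive definite matrices need only be approximated, from inside the cone, within a fixed factor. The exact count is also found under a rank constraint. When the other constraints must be convex quadratic inequalities, the count is determined up to an additive term $n$.

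KEYWORDS Reverse convex; Benders decomposition; Semidefinite cone; Extended formulations.

## I. INTRODUCTION

Positive semidefiniteness is a standard requirement in stability analysis and robust controller design (Boyd *et al.*, 1994). It can be written with polynomial inequalities, so the equivalence theorem of Manousiouthakis and Sourlas (1992) applies to it. That theorem converts a rationally constrained rational program into their problem (P4), which has convex quadratic constraints and one separable reverse convex constraint. The variables that are squared in this last constraint become the complicating variables of the generalized Benders decomposition (Geoffrion, 1972).

The number $r$ of these variables is the dimension of the space in which the master problem must be solved globally. Algorithms for one reverse convex constraint were given by Tuy (1987), and Konno *et al.* (1997) describe the benefits of low dimensional nonconvexity. Hansen and Jaumard (1992) minimized the number of complicating variables within a class of bilinear reformulations. A bound valid for all formulations is harder to obtain, because auxiliary variables may be added freely.

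Several methods replace a large semidefinite constraint by simpler constraints at the price of nonconvexity. Burer and Monteiro (2003) and Benson and Vanderbei (2003) work with matrix factorizations. Ahmadi and Hall (2017) solve linear or second-order cone programs in a variable basis. At full rank, both a factor and a basis have of the order of $n^2$ entries. It is natural to ask whether a better formulation could manage with $O(n)$ complicating variables, or even a fixed number.

Existing obstructions address the case $r=0$. Fawzi (2019) proved that the $3\times3$ semidefinite cone has no second-order cone representation. Averkov (2019) proved that the $n\times n$ cone has no representation by smaller blocks, and Saunderson (2020) extended this to cones without long chains of faces. Song and Parrilo (2021) bounded the number of small blocks needed for approximation. On the positive side, compact convex semialgebraic sets with Nash-smooth, positively curved boundary are second-order cone representable (Scheiderer, 2025). All of these results concern a single convex formulation. We know of no earlier bound beyond $r\ge1$ for a formulation that moves with $r$ parameters.

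We determine the least $r$ exactly for the unit trace semidefinite matrices, for every block order $k\ge2$ and every bound on the rank. Section II gives the formulations. Section III proves that they are optimal, and also gives nearly matching bounds for the purely quadratic problem (P4). Section IV contains examples.

## II. FORMULATIONS WITH FEW COMPLICATING VARIABLES

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices. For $1\le p\le n$ define

$$\Delta_{n,p}=\{X\in\mathbb S^n: X\succeq0,\ \operatorname{tr}X=1,\ \operatorname{rank}X\le p\},\qquad \Delta_n=\Delta_{n,n}.$$

Put $c(n,k)=(n-k)(n-k+1)/2$ if $n\ge k$, and $c(n,k)=0$ otherwise.

A *$k$-block system* is a finite list of constraints $A_i(\zeta)\succeq0$, where each $A_i$ is affine with values in $\mathbb S^k$. Smaller blocks, linear inequalities and linear equations are included by padding with zeros. With auxiliary variables, 2-block systems are equivalent to second-order cone systems, and they express all convex quadratic inequalities (Ben-Tal and Nemirovski, 2001).

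We consider three ways of describing a set $K$ exactly. A description does not depend on the objective function, and the auxiliary vector $\xi$ may have any finite length. The first way is the constraint format of (P4):

$$K=\Big\{x:\ \exists\,\xi,y,t\ \text{ with }\ q_j(x,\xi,y,t)\le0\ \ \forall j,\quad t\le\sum_{i=1}^r y_i^2\Big\},\tag{F1}$$

where the $q_j$ are finitely many convex quadratics. The second allows a $k$-block system:

$$K=\Big\{x:\ \exists\,\xi,y,t\ \text{ with }\ A_i(x,\xi,y,t)\succeq0\ \ \forall i,\quad t\le\sum_{i=1}^r y_i^2\Big\}.\tag{F2}$$

The third requires only that fixing $y$ leave a $k$-block system:

$$K=\bigcup_{y\in Y}C_y,\qquad C_y=\{x:\ \exists\,\xi\ \text{ with }\ A_i(y;x,\xi)\succeq0\ \ \forall i\}.\tag{F3}$$

Here $Y$ is a semialgebraic set of dimension $r$. The finitely many $A_i$ are affine in $(x,\xi)$, and their coefficients are arbitrary semialgebraic functions of $y$. We call $\{C_y\}$ a *$k$-block family*.

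Let $\nu(K)$, $\nu_k(K)$ and $\mu_k(K)$ be the least values of $r$ in (F1), (F2) and (F3). The reverse convex constraint is linear once $y$ is fixed, so

$$\nu(K)\ge\nu_k(K)\ge\mu_k(K)\qquad(k\ge2).\tag{1}$$

**Theorem 1:**
*The set $\Delta_{n,p}$ has a description (F3) with $r=p(n-p)+c(p,k)$ for every $k\ge1$. For $2\le k\le n$ it has a description (F2) with the same $r$ and of size polynomial in $n$.*

*Proof:*

*(F3) for $p=n$.* We may assume $n\ge k$. For $m=k,\dots,n$ take $y^{(m)}\in[-1,1]^{m-k}$, and put

$$\omega(y)=\begin{bmatrix}1-|y|^2\\2y\end{bmatrix},\qquad P_m=\begin{bmatrix}0&0\\I_{k-1}&0\\0&\omega(y^{(m)})\end{bmatrix}\in\mathbb R^{n\times k}.$$

The first $n-m$ rows of $P_m$ are zero, and $\omega=1$ when $m=k$. The number of parameters is $\sum_m(m-k)=c(n,k)$. We claim that every $X\succeq0$ with $\operatorname{tr}X\le1$ has the form

$$X=\sum_{m=k}^nP_mM_mP_m^T,\qquad M_m\in\mathbb S^k,\quad M_m\succeq0,\quad \operatorname{tr}M_m\le1.\tag{2}$$

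Write $X=LL^T$ with $L$ lower triangular. As $y$ ranges over the unit ball, $\omega(y)/|\omega(y)|$ covers a closed hemisphere. Hence, for $m>k$, column $n-m+1$ of $L$ equals $P_mv$ for suitable $y^{(m)}$ and $v$. Take $M_m=vv^T$. The last $k$ columns of $L$ supply $M_k$.

Since $|\omega(y)|=1+|y|^2$, we have $P_m^TP_m\succeq I$. This gives $\operatorname{tr}M_m\le\operatorname{tr}(P_mM_mP_m^T)\le1$ and proves the claim. Conversely, (2) implies $X\succeq0$. So (2) together with $\operatorname{tr}X=1$ describes $\Delta_n$.

*(F3) for $p<n$.* For $B\in[-1,1]^{(n-p)\times p}$ put

$$R(B)=\begin{bmatrix}I-B^TB\\2B\end{bmatrix},\qquad\text{so that}\qquad R(B)^TR(B)=(I+B^TB)^2\succeq I.$$

By polar decomposition, every $p$-dimensional subspace has an orthonormal basis matrix $E$ whose top $p\times p$ block $E_1$ is positive semidefinite. Let $E_2$ be the bottom block and set $B=E_2(I+E_1)^{-1}$. Then

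$$B^TB=(I-E_1)(I+E_1)^{-1}\preceq I,\qquad R(B)=2E(I+E_1)^{-1}.$$

Thus the subspace is the range of an admissible $R(B)$. It follows that $\Delta_{n,p}$ is described by

$$X=R(B)X_1R(B)^T,\qquad \operatorname{tr}X=1,\qquad X_1\succeq0,\qquad\operatorname{tr}X_1\le1,\tag{3}$$

with $X_1\in\mathbb S^p$. If $p>k$, we express $X_1\succeq0$ by (2). The total number of parameters is $p(n-p)+c(p,k)$.

*(F2).* Call all the parameters $y_1,\dots,y_r$, and impose

$$|y_i|\le1,\qquad y_i^2\le t_i,\qquad t=\sum_it_i,\qquad t\le\sum_iy_i^2.$$

As in Manousiouthakis and Sourlas (1992), these constraints force $t_i=y_i^2$. For any variable $v$ with $|v|\le1$, the equation $v'=y_iv$ is then equivalent to the existence of $s$ with

$$\begin{bmatrix}1+v&y_i+v'\\y_i+v'&t_i+s\end{bmatrix}\succeq0,\qquad\begin{bmatrix}1-v&y_i-v'\\y_i-v'&t_i-s\end{bmatrix}\succeq0.\tag{4}$$

Indeed, the sum of these matrices annihilates $(y_i,-1)^T$. If both are positive semidefinite, each annihilates that vector, which gives $v'=y_iv$. For the converse take $s=y_i^2v$.

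Since $|v'|\le1$, the device can be repeated. The entries of $M_m$ and $X_1$ lie in $[-1,1]$, and in (2) and (3) they are multiplied by polynomials of degree at most four in $y$. Polynomially many copies of (4) therefore make these equations linear. Q.E.D.

*Remark 1:* The constraints (4) result from multiplying a convex constraint by the factors $1\pm v$, as in the lift-and-project method of Lovász and Schrijver (1991). For (F3) and $p=n$, the upper bound also follows from classical facts. Reduction to band form takes $c(n,k)$ plane rotations, as in Givens (1954), and a banded semidefinite matrix is a sum of semidefinite blocks (Agler *et al.*, 1988). The main task is to show that no other construction does better.

## III. LOWER BOUNDS

**Theorem 2:**
*Let $1\le k\le n$ and $\kappa\ge1$. Let $\{C_y\}_{y\in Y}$ be a $k$-block family of sets of positive semidefinite $n\times n$ matrices. Suppose that for every $X\succ0$ there are $y\in Y$, $X'\in C_y$ and $\sigma>0$ with*

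$$X\preceq\sigma X'\preceq\kappa X.$$

*Then $\dim Y\ge c(n,k)$.*

The idea is as follows. If $Y$ is too small, a badly conditioned matrix can be moved while $y$ and $k-1$ test vectors stay fixed. We show that blocks of order $k$ cannot register such a motion.

We use semialgebraic choice and the dimension theory of semialgebraic sets (van den Dries, 1998), together with two standard facts.

**(A)** For a semialgebraic function $f$ there is a finite list of polynomials $P_j(v,\theta)$ such that, at every point $v$ of the domain, some $j$ satisfies $P_j(v,f(v))=0$ and $\partial_\theta P_j(v,f(v))\ne0$.

To see this, take the polynomials that describe the graph, with all their $\theta$-derivatives. One of the describing polynomials must vanish at $\theta=f(v)$ without vanishing identically in $\theta$, since otherwise the graph would contain a vertical segment. A suitable derivative of it has a simple root there.

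**(B)** Given finitely many semialgebraic functions $f(v,\varepsilon)$ on $\mathbb R^N\times(0,1)$, there are a nonempty open box $V$, a number $\delta>0$ and positive integers $q,h$ such that each $\tau^hf(v,\tau^q)$ extends analytically from $V\times(0,\delta)$ to $V\times(-\delta,\delta)$.

This is Puiseux's theorem with parameters (Pawłucki, 1984). In our setting, $f$ is a root of a squarefree polynomial. Near a generic point $(v_0,0)$, the function $f$ is continuous for $\varepsilon>0$, and the leading coefficient and the discriminant vanish only where $\varepsilon=0$. After the substitution $\varepsilon=\tau^q$ the roots are single valued, with at most a pole along $\tau=0$.

*Proof:*

*Step 1: Factorization.* We construct finitely many semialgebraic maps $\alpha_l,\beta_l$, with values in $\mathbb R^k$, such that

$$u^TX'u=\sum_l\langle\alpha_l(y,X'),\beta_l(y,u)\rangle^2\qquad(y\in Y,\ X'\in C_y,\ u\in\mathbb R^n).\tag{5}$$

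This is the factorization argument of Gouveia *et al.* (2013), carried out with parameters.

Discard those $y$ for which $C_y$ is empty. Let $\Omega_y$ be the solution set of the system in the variables $\zeta=(X',\xi)$, and let $\zeta_0$ lie in its relative interior. Every $A_i(y;\zeta)$ with $\zeta\in\Omega_y$ vanishes on the kernel of $A_i(y;\zeta_0)$. The same then holds on the affine hull of $\Omega_y$. Restrict to that hull and compress each block to the range of $A_i(y;\zeta_0)$. The resulting system defines $\Omega_y$ and is strictly feasible.

The function $u^TX'u$ is affine in $\zeta$ and nonnegative on $\Omega_y$. Conic duality under strict feasibility (Ben-Tal and Nemirovski, 2001) gives $\gamma\ge0$ and matrices $B_i\succeq0$ with

$$u^TX'u=\gamma+\sum_i\operatorname{tr}\big(A_i(y;\zeta)B_i\big)\qquad\text{for all }\zeta\in\Omega_y.$$

Absorb $\gamma$ by adding the constant block $I_k$. Choose the $B_i$ semialgebraically in $(y,u)$, and $\xi$ semialgebraically in $(y,X')$. Then (5) follows from the identity

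$$\operatorname{tr}(AB)=\sum_{i,j}\langle A^{1/2}e_i,B^{1/2}e_j\rangle^2.$$

*Step 2: Test matrices.* Let $g$ be the unit lower triangular matrix with entries $z=(z_{ij})_{i>j}$. For $0<\varepsilon<1$ put

$$\Lambda=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n),\qquad G=g\Lambda.$$

Apply the hypothesis to $X=GG^T$, and choose $y$, $X'$ and $\sigma$ as semialgebraic functions of $(z,\varepsilon)$. Define

$$H=\sigma G^{-1}X'G^{-T},\qquad a_l=\sigma^{1/2}\alpha_l(y,X'),\qquad b_l(w)=\beta_l(y,G^{-T}w).$$

Then $I\preceq H\preceq\kappa I$, and (5) becomes

$$w^THw=\sum_l\langle a_l,b_l(w)\rangle^2\qquad(w\in\mathbb R^n).\tag{6}$$

*Step 3: Series expansions.* Apply (A) to each component of each $\beta_l$. The least admissible index $j$ at the point $(y,G^{-T}w)$ is a semialgebraic function of $(z,w,\varepsilon)$. Apply (B) to these index functions and to the entries of $y,H,a_l,b_l$. We obtain a box $U\times W$ in the variables $(z,w)$. For small $\varepsilon$ the index functions are continuous there, and hence constant.

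Let $w_1,\dots,w_k$ be independent copies of $w$. Let $\mathcal M$ be the field of fractions of the ring of real analytic functions on $U\times W^k$. With $\varepsilon=\tau^q$, all our functions become elements of the Laurent series field $\mathcal F=\mathcal M((\tau))$. Partial derivatives in $z$ and $w_s$ act coefficientwise.

Write $\operatorname{ord}f$ for the least exponent of $\tau$ in $f$, with $\operatorname{ord}0=\infty$. The order of a matrix is the least order of its entries. Set

$$u_s=G^{-T}w_s,\qquad b_{ls}=b_l(w_s),\qquad\varphi_{ls}=\langle a_l,b_{ls}\rangle.$$

Three properties will be used.

(i) Permutations of $w_1,\dots,w_k$ induce automorphisms of $\mathcal F$ that preserve $\operatorname{ord}$.

(ii) We have $\operatorname{ord}H=0$, the constant coefficient $H_0(z)$ is positive definite, and $\operatorname{ord}\varphi_{ls}\ge0$. The first two statements follow from the bounds on $H$. The third follows from (6), because leading coefficients cannot cancel in a sum of real squares.

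(iii) An $\mathbb R$-linear derivation of $\mathcal F$ that annihilates $y$ and $u_s$ also annihilates $b_{ls}$. Indeed, each component $b$ of $b_{ls}$ satisfies one real polynomial identity $P(y,u_s,b)=0$ with $\partial_\theta P(y,u_s,b)\ne0$. It suffices to differentiate that identity.

*Step 4: Choice of a direction.* Suppose that $\dim Y<c(n,k)$. For a strictly lower triangular matrix $Z$ over $\mathcal F$, define the derivation

$$D=\sum_{i>j}(g\Lambda Z\Lambda^{-1})_{ij}\,\frac{\partial}{\partial z_{ij}}.$$

The matrix $g\Lambda Z\Lambda^{-1}$ is strictly lower triangular, so it equals $Dg$. Therefore

$$DG=GZ,\qquad Du_s=-G^{-T}Z^Tw_s.\tag{7}$$

Impose on $Z$ the $\mathcal F$-linear conditions

$$Z^Tw_1=\dots=Z^Tw_{k-1}=0,\qquad Dy=0.\tag{8}$$

Column $j$ of $Z$ has $n-j$ free entries, and the first group places $k-1$ conditions on it. The solutions of that group form a space of dimension at least

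$$\sum_{j=1}^n\max\{n-j-k+1,0\}=c(n,k).$$

Since $y$ takes values in $Y$, all minors of $\partial y/\partial z$ of size greater than $\dim Y$ vanish identically. Thus $Dy=0$ adds at most $\dim Y$ independent conditions, and (8) has a solution $Z\ne0$.

The coefficients of (8) do not involve $w_k$, so we may choose $Z$ independent of $w_k$. After multiplying by a power of $\tau$, we have $\operatorname{ord}Z=0$. Let $Z_0\neq0$ be the constant coefficient.

The entries of $\Lambda Z\Lambda^{-1}$ are $\varepsilon^{i-j}Z_{ij}$ with $i>j$, so they have positive order. Partial derivatives in $z$ do not lower the order. Consequently

$$\operatorname{ord}Df\ge\operatorname{ord}f+1\qquad(f\in\mathcal F).\tag{9}$$

For $s<k$, equations (7) and (8) and property (iii) give $Db_{ls}=0$. Hence $\langle Da_l,b_{ls}\rangle=D\varphi_{ls}$, and (ii) and (9) yield

$$\operatorname{ord}\langle Da_l,b_{ls}\rangle>0\qquad(s=1,\dots,k-1).\tag{10}$$

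*Step 5: Inequality (10) also holds for $s=k$.* This is where the order of the blocks enters. Fix $l$ and omit it from the notation. We claim that

$$b_k=\sum_{s<k}\lambda_sb_s+\lambda e,\qquad\operatorname{ord}\lambda_s\ge0,\tag{11}$$

for some coordinate vector $e\in\mathbb R^k$ and some $\lambda_s,\lambda\in\mathcal F$.

Let $d$ be the rank of $b_1,\dots,b_k$ over $\mathcal F$. By (i), any $d$ of these vectors are independent. The case $d=0$ is trivial, and two cases remain.

(a) *$0<d<k$.* Take $\lambda=0$ and expand $b_k$ in $b_1,\dots,b_d$. Compute the coefficients by Cramer's rule, using $d$ rows in which $b_1,\dots,b_d$ have a nonzero minor. Set $\lambda_s=0$ for $d<s<k$.

(b) *$d=k$.* Choose $e$ so that $b_1,\dots,b_{k-1},e$ is a basis of $\mathcal F^k$. Expand $b_k$ in this basis by Cramer's rule.

In both cases, the numerator in Cramer's formula for $\lambda_s$ is obtained from the denominator by exchanging $w_s$ and $w_k$. By (i) the two have the same order. This proves (11).

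It follows that $\lambda\langle a,e\rangle=\varphi_k-\sum_{s<k}\lambda_s\varphi_s$ has nonnegative order. Since $e$ is constant, (9) shows that $\lambda\langle Da,e\rangle=\lambda\,D\langle a,e\rangle$ has positive order. Pairing (11) with $Da$ and using (10), we obtain

$$\operatorname{ord}\langle Da_l,b_{lk}\rangle>0\qquad\text{for every }l.\tag{12}$$

*Step 6: Contradiction.* Define

$$D'=D+\sum_{i=1}^n(Z^Tw_k)_i\,\frac{\partial}{\partial(w_k)_i}.$$

This derivation agrees with $D$ on $y$, $H$ and $a_l$. By (7) it annihilates $u_k$, and so by (iii) it annihilates every $b_{lk}$. Applying $D'$ to (6) with $w=w_k$ gives

$$w_k^T(ZH+HZ^T+DH)w_k=2\sum_l\varphi_{lk}\langle Da_l,b_{lk}\rangle.$$

The right side has positive order by (ii) and (12), and $DH$ has positive order by (9). Hence $w_k^T(Z_0H_0+H_0Z_0^T)w_k=0$. The matrix in parentheses is symmetric and independent of $w_k$, so

$$Z_0H_0+H_0Z_0^T=0.$$

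Evaluate this at a point where $Z_0$ is defined and nonzero. The real matrix $H_0^{-1/2}Z_0H_0^{1/2}$ is then skew symmetric. It is also nilpotent, because $Z_0$ is strictly triangular. It must therefore be zero, which contradicts $Z_0\ne0$. Q.E.D.

*Remark 2:* Infinitesimal and local analysis of factorizations was used by Scheiderer (2018) and Fawzi (2021) to exclude semidefinite representations. The proofs of Fawzi (2019) and Averkov (2019) are combinatorial. The new elements here are the dimension count in Step 4 and the exchange argument in Step 5. When $Y$ is a point, they give another proof that the semidefinite cone has no representation by smaller blocks.

**Theorem 3:**
*Let $1\le p\le n$. Then*

$$\mu_k(\Delta_{n,p})=p(n-p)+c(p,k)\qquad(1\le k\le n),$$

*and $\nu_k(\Delta_{n,p})$ has the same value for $2\le k\le n$. In particular,*

$$\nu_k(\Delta_n)=\frac{(n-k)(n-k+1)}2\qquad(2\le k\le n).$$

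*Proof:*

By Theorem 1 and (1), it remains to bound $\dim Y$ from below in a description (F3) of $\Delta_{n,p}$.

For a $p$-dimensional subspace $V$, let $Y_V$ be the set of $y$ for which $C_y$ contains a matrix $X$ with range $V$. For any other $X'\in C_y$, the midpoint of $X$ and $X'$ lies in $C_y$ and has range $V+\operatorname{range}X'$. Its rank is at most $p$, so $\operatorname{range}X'\subseteq V$. Lubin *et al.* (2022) used such midpoints to rule out mixed-integer convex descriptions of rank constraints.

The sets $Y_V$ are therefore disjoint. They are the fibers of a semialgebraic map from a subset of $Y$ onto the Grassmannian, which has dimension $p(n-p)$.

In an orthonormal basis of $V$, the sets $C_y$ with $y\in Y_V$ form a $k$-block family in $\Delta_p$. This family covers every positive definite matrix of unit trace. Theorem 2 gives $\dim Y_V\ge c(p,k)$ when $p\ge k$, and the inequality is trivial when $p<k$. The fiber dimension theorem now gives $\dim Y\ge p(n-p)+c(p,k)$. Q.E.D.

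*Remark 3:* Bounded integer variables do not lower these counts. They replace $Y$ by finitely many copies of itself, which leaves its dimension unchanged.

We finally return to the format of (P4), in which cone constraints are not available.

**Theorem 4:**
*For $n\ge2$,*

$$\frac{n(n-1)}2-1\le\nu(\Delta_n)\le\frac{n(n+1)}2-1.$$

*Proof:*

*Upper bound.* Write $X=LL^T$ with $L$ lower triangular. Let $y$ list the entries on and below the diagonal, except $L_{nn}$. Then $X$ is linear in $T=yy^T$ and in the nonnegative variable $L_{nn}^2$. For symmetric $T$, the equation $T=yy^T$ is equivalent to

$$y_i^2\le T_{ii},\qquad(y_i\pm y_j)^2\le T_{ii}\pm2T_{ij}+T_{jj},\qquad\operatorname{tr}T\le|y|^2.$$

Adding $\operatorname{tr}X=1$ gives a description (F1).

*Lower bound.* Take a description (F1), with variables $\zeta=(X,\xi,y,t)$. After fixing $y=\eta$, every constraint has the form $\zeta^TQ_j\zeta+h_j^T\zeta\le\gamma_j(\eta)$ with $Q_j\succeq0$. This includes $t\le|\eta|^2$. For a set $J$ of constraint indices put

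$$L_J=\{d:\ d_y=0,\ Q_jd=0,\ h_j^Td=0\ \ (j\in J)\}.$$

Let $E_J\subseteq\mathbb S^n$ be the space of $X$-components of $L_J$. There are finitely many such spaces, and they do not depend on $\eta$. The common kernel of a nonzero $E_J$ is a proper subspace of $\mathbb R^n$. Let $N$ be the union of these subspaces and $\{0\}$.

Fix $u\notin N$. Let $F$ be the convex set of feasible $\zeta$ with $y=\eta$ and $Xu=0$. Suppose that $F$ is nonempty, and let $J$ be the active set at a relative interior point $\zeta_0$.

Each active constraint is convex and attains its maximum over $F$ at $\zeta_0$. It is therefore constant on $F$, which gives $F\subseteq\zeta_0+L_J$. On the other hand, if $d\in L_J$, then both points $\zeta_0\pm\theta d$ are feasible for small $\theta>0$. The affine function $u^TXu$ is nonnegative at both and zero at $\zeta_0$, so $Xu=0$ at both. Thus $E_J$ annihilates $u$, and hence $E_J=0$. All points of $F$ consequently have the same $X$.

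The matrices of rank $n-1$ in $\Delta_n$ whose kernel is not contained in $N$ form a semialgebraic set of dimension $n(n+1)/2-2$. Choose a feasible $y(X)$ semialgebraically on this set. We have shown that $X\mapsto(y(X),\ker X)$ is injective. Hence $r+n-1\ge n(n+1)/2-2$. Q.E.D.

## IV. EXAMPLES

### 1. *The Constraint of Order Three*

For $n=3$ and $k=2$, formula (2) reads

$$X=PMP^T+\begin{bmatrix}0&0\\0&M'\end{bmatrix},\qquad P=\begin{bmatrix}1&0\\0&1-y^2\\0&2y\end{bmatrix},\qquad|y|\le1,$$

where $M$ and $M'$ are positive semidefinite of order two. By (4), the set $\Delta_3$ is described by second-order cone constraints and the single inequality $t\le y^2$. One concave square thus removes Fawzi's obstruction. Theorem 3 shows that order four requires three squares and order five requires six.

### 2. *A Lyapunov Inequality*

Let $A$ be a $10\times10$ matrix whose eigenvalues have negative real parts. Consider the symmetric matrices $P$ with

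$$A^TP+PA\preceq0,\qquad\operatorname{tr}(A^TP+PA)=-1.$$

The Lyapunov operator is invertible, so this set is linearly isomorphic to $\Delta_{10}$ and has dimension 54. Theorems 3 and 4 give the following counts.

| Convex constraints allowed | Format | Least number of complicating variables |
|---|---|---|
| Convex quadratic | (F1) | between 44 and 54 |
| Linear, with coefficients depending on $y$ | (F3) | 45 |
| Second-order cone | (F2), (F3) | 36 |
| Blocks of order 5 | (F2), (F3) | 15 |
| Blocks of order 9 | (F2), (F3) | 1 |

### 3. *Changes of Basis*

Let $\mathcal D$ be the cone of scaled diagonally dominant matrices, that is, of sums of positive semidefinite matrices supported on $2\times2$ principal blocks. Ahmadi and Hall (2017) optimize over cones $U^T\mathcal DU$.

Let $U$ range over a semialgebraic set of matrices. Suppose that the resulting cones approximate every positive definite matrix within some fixed factor. By Theorem 2, the set has dimension at least $(n-1)(n-2)/2$. Matrices with fewer nonzero entries than this are insufficient, even if the sparsity pattern is chosen anew for each target. The same is true of products of fewer plane rotations.

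The tridiagonalization of Givens (1954) uses exactly $(n-1)(n-2)/2$ rotations, and positive semidefinite tridiagonal matrices lie in $\mathcal D$. That classical reduction therefore has the least possible number of parameters among all 2-block families whose union is the semidefinite cone.

## V. CONCLUSIONS

Reducing the unit trace semidefinite constraint of order $n$ to blocks of order $k$, for $2\le k\le n$, takes exactly $(n-k)(n-k+1)/2$ complicating variables. For fixed $k$ this is all but $O(n)$ of the dimension of the feasible set, although that set is convex. A single separable reverse convex constraint attains the bound, and arbitrary semialgebraic dependence on the complicating variables cannot improve it.

The bounds concern descriptions that must handle matrices of every condition number. They are not bounds on running time. For the purely quadratic format of (P4), Theorem 4 leaves a gap of $n$, and we have not determined the exact value.
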